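# The Cost of Spikiness in Noiseless Phase Retrieval Using Unitary 2-Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimmel and Liu studied the recovery of a $d\times d$ unitary $U$ from the values $|\mathrm{tr}(C_i^\dagger U)|^2$, where the $C_i$ are independent samples from a unitary 2-design. When these values are at most $\beta$ on the whole design, they showed that PhaseLift reaches accuracy $\delta$ with $O((\beta/\delta)^4d^2\log d)$ measurements. We determine how far this count can be lowered in the noiseless case.

Up to logarithmic factors, the answer is $d^2+\beta^2$. For every 2-design, this many measurements determine all such $U$ exactly and simultaneously, although we give no efficient decoder. For $d$ a power of 2 and $4<\beta\le d^2$, we construct weighted 2-designs of Clifford operations that require $\Omega(d^2+\beta^2\log d)$ measurements. Thus spikiness costs only logarithmic factors until $\beta$ reaches $d$.

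PhaseLift cannot attain this rate. For large $d$ divisible by 4 and $\beta\le d/\ln^3d$, we construct 2-designs on which it makes a constant error, with probability at least 0.9, whenever the number of measurements lies between $d^2$ and a constant times $\beta d^2$. So it can need nearly $d^3$ measurements when nearly $d^2$ determine the signal.

## I. Introduction

### A. Non-Spiky Unitary Matrices

In phase retrieval for unitary matrices, one is given

$$y_i=|\mathrm{tr}(C_i^\dagger U)|^2,\qquad i=1,\dots,m,\tag{I.1}$$

for known unitaries $C_i\in\mathbb C^{d\times d}$, and one wants to find the unitary $U$ up to a global phase. Kimmel and Liu [1] introduced this problem as a model of quantum process tomography by randomized benchmarking.

We draw the $C_i$ independently from a *unitary 2-design* $\mathcal G$. This is a probability distribution, not necessarily uniform, under which $C^{\otimes2}\otimes(C^\dagger)^{\otimes 2}$ has the same mean as under Haar measure. Following [1], we call $U$ *$\beta$-non-spiky* if

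$$|\mathrm{tr}(C^\dagger U)|^2\le\beta\quad\text{for all $C$ in the support of }\mathcal G.$$

The relevant range is $1\le\beta\le d^2$. At $\beta=d^2$ the condition is vacuous.

### B. PhaseLift and Previous Bounds

Put $x=\mathrm{vec}(U)/\sqrt d$ and $a=\sqrt d\,\mathrm{vec}(C)$, so that $y_i=|a_i^\dagger x|^2$. Without noise, and after rescaling, the PhaseLift program of [1] is

$$\min\ \mathrm{tr}Z\quad\text{such that}\quad a_i^\dagger Za_i=y_i\ \ \forall i,\quad Z\succeq0,\quad \mathrm{tr}_1Z=\mathrm{tr}_2Z=\tfrac{\mathrm{tr}Z}{d}I.\tag{I.2}$$

For 2-designs, one adds the constraints

$$a^\dagger Za\le\beta\quad\text{for all $a$ in the design.}\tag{I.3}$$

The guarantee of [1] is that $m=O((\beta/\delta)^4d^2\log d)$ measurements give $\|Z_{\rm opt}-xx^\dagger\|_F\le\delta$, uniformly over $\beta$-non-spiky signals. That paper proves a similar bound for low-rank matrices and spherical 2-designs, and asks whether the dependence on $\beta/\delta$ can be improved.

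Stronger ensembles need no spikiness assumption. This is known for 4-designs [1], [2], [3], for the uniform distribution on the Clifford group [4], and for spherical 3-designs [5], [6]. Those arguments use moments that a 2-design does not control. The closest lower bound we know is due to Gross, Krahmer and Kueng [7]. They give a spherical 2-design in $\mathbb C^d$ that needs $\Omega(d^2)$ samples to separate two particular vectors. Their bound does not track the spikiness of the signal.

### C. The Number of Measurements That Determine the Signal

One might expect the dimension to be multiplied by a power of $\beta$, as it is multiplied by the coherence in matrix completion [8]. We show that the two costs add.

**Theorem I.1.** *There are numerical constants $c_1,c_2>0$ with the following property. Let $\mathcal G$ be any unitary 2-design in dimension $d\ge2$, let $\beta\ge1$, and let*

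$$m\ge c_1\big(d^2\ln(2\beta)+\beta^2\big)\ln^3d.$$

*With probability at least $1-2\exp(-c_2m/\beta^2)$, every $\beta$-non-spiky unitary $U$ is determined up to phase, among all unitaries, by the data (I.1).*

Both terms are necessary, for any method of reconstruction.

**Theorem I.2.** *Let $d=2^k\ge4$ and $4<\beta\le d^2$. There is a unitary 2-design supported on the Clifford group, for which every Pauli matrix is $\beta$-non-spiky, such that:*

*(a) If $m\le\frac1{60}\beta^2\ln d$, then with probability at least $1-3/\sqrt d$ there are $d/2$ distinct Pauli matrices with identical data.*

*(b) If $m<d^2-1$, there are always two non-proportional $\beta$-non-spiky unitaries with identical data.*

At $\beta=d^2$, this gives a 2-design for which identifying a unitary takes $\Omega(d^4\log d)$ samples. So the 2-design property alone offers no saving over full process tomography.

To explain Theorem I.1, note that a non-spiky $U$ differs from any competitor on a fraction $q\gtrsim\beta^{-2}$ of the design (Section III-D). The sample must hit all of these sets. The standard $\varepsilon$-net theorem [9] asks for about $d^2/q$ samples. However, we show that the low-rank matrices that are visible only on a fraction $q$ of a 2-design have metric entropy about $1+qd^2$, rather than $d^2$. Dividing by $q$ gives the additive bound.

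The same argument applies to matrices of bounded rank and spherical 2-designs (Theorem III.5).

### D. A Lower Bound for PhaseLift

For the convex program, a multiplicative cost cannot be avoided.

**Theorem I.3.** *There are numerical constants $c_3,\delta_0>0$ with the following property. Let $d$ be a sufficiently large multiple of 4, and let $1/c_3\le\beta\le d/\ln^3d$. There is a finitely supported unitary 2-design, for which $U=I$ is $\beta$-non-spiky, such that whenever*

$$d^2\le m\le c_3\,\beta d^2,$$

*with probability at least $0.9$ every solution of (I.2) for the signal $U=I$ satisfies $\|Z_{\rm opt}-xx^\dagger\|_F\ge\delta_0$. This holds with or without the constraints (I.3).*

Hence no analysis of PhaseLift can replace $\beta^4$ in [1] by a power of $\beta$ below the first. At $\beta=d/\ln^3d$, PhaseLift still fails with order $d^3/\log^3d$ measurements, while $O(d^2\log^4d)$ measurements from the same design determine the signal.

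### E. Outlook

Three questions remain open. First, Theorems I.1 and I.2 differ by logarithmic factors. Second, we do not prove an upper bound for PhaseLift that matches Theorem I.3. Third, Theorem I.1 concerns exact data and unlimited computation, unlike the guarantee of [1]. Is there an efficient algorithm that works with about $d^2+\beta^2$ measurements?

## II. Outline of the Paper

Section III proves the upper bounds, for unitary and spherical designs together. Section IV constructs the Clifford designs of Theorem I.2. Section V proves Theorem I.3, using standard inequalities that are stated in the Appendix.

### A. Notation

We write $|v|$ for the Euclidean norm of a vector, and $\|M\|$, $\|M\|_F$, $\|M\|_*$ for the operator, Frobenius and nuclear norms of a matrix. For Hermitian matrices, $\langle M,M'\rangle=\mathrm{tr}(MM')$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The symbol $\lesssim$ hides a numerical constant, and $O_r$ hides a constant that depends only on $r$.

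We regard a design as a distribution $\mu$ on vectors $a\in\mathbb C^n$ with $|a|^2=n$.

- For a unitary 2-design, $n=d^2$ and $a=\sqrt d\,\mathrm{vec}(C)$. We let $\mathcal H$ be the space of Hermitian matrices whose two partial traces vanish.
- For a spherical (complex projective) 2-design of unit vectors $w$, we take $n=d$ and $a=\sqrt d\,w$. We let $\mathcal H$ be the space of traceless Hermitian matrices.

In both cases, set

$$\mathcal L=\mathcal H\oplus\mathbb RI,\qquad F_a=aa^\dagger-I\in\mathcal H,\qquad f_M(a)=a^\dagger Ma=\mathrm{tr}M+\langle F_a,M\rangle.$$

### B. Second moments

The space $\mathcal H$ is irreducible under $U(d)\times U(d)$ in the first case, and under $U(d)$ in the second. The design property and Schur's lemma give the known tight-frame identities (see [4], [7])

$$\mathbb EF_a=0,\qquad\mathbb E\,\langle F_a,Y\rangle F_a=\kappa Y\quad(Y\in\mathcal H).\tag{II.1}$$

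Here $\kappa=(n^2-n)/\dim\mathcal H$ equals $n/(n-1)$ or $n/(n+1)$, respectively, so $\frac23\le\kappa\le\frac43$. Consequently,

$$\|\langle F_a,M\rangle\|_2\le\sqrt\kappa\,\|M\|_F,\qquad\|a^\dagger u\|_2=|u|,\qquad\|a^\dagger u\|_4\le2|u|.\tag{II.2}$$

By duality, for real functions $\varphi$ and complex functions $g$ of $a$,

$$\|\mathbb E\,\varphi F_a\|_F\le\sqrt\kappa\,\|\varphi\|_2,\qquad|\mathbb E\,ga|\le\min\{\|g\|_2,\ 2\|g\|_{4/3}\}.\tag{II.3}$$

Finally, every $Y\in\mathcal L$ satisfies

$$Y=\kappa^{-1}\mathbb Ef_YF_a+\tfrac{\mathbb Ef_Y}{n}I,\qquad\tfrac23\|Y\|_F^2\le\|f_Y\|_2^2\le2\|Y\|_F^2+(\mathrm{tr}Y)^2.\tag{II.4}$$

## III. Exact Identification Using Arbitrary 2-Designs

Our upper bounds follow from one sampling theorem.

**Theorem III.1.** *For each $r$ there is a constant $c(r)$ with the following property. Let $0<q\le1$, and draw $a_1,\dots,a_m$ independently from a unitary or spherical 2-design, where*

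$$m\ge c(r)\big(n\ln(2/q)+1/q\big)\ln^3n.$$

*With probability at least $1-2e^{-mq/2}$, every $Y\in\mathcal L$ with rank at most $r$, $\|Y\|_F=1$ and $\mu(|f_Y|>\frac1{10})\ge q$ has $f_Y(a_i)\ne0$ for some $i$.*

We first count vectors, then matrices, and then take a union bound over scales.

### A. Upper-bounding the entropy of vectors

For $p>0$, let $Q_p$ be the set of vectors $\mathbb E\,g(a)a$, where

$$\mu(g\ne0)\le p,\qquad\|g\|_{4/3}\le1,\qquad|g|\le n^{3/2}.$$

**Lemma III.2.** *For $0<\varepsilon<1$, the set $Q_p$ has an $\varepsilon$-net of size $\exp\big(O_\varepsilon((1+np)\ln^2n)\big)$.*

The proof combines Maurey's sampling argument [10] with the median-of-means estimator. Counting objects by short "fingerprints" is an idea of Kleitman and Winston [11].

*Proof.* It suffices to bound the size of a finite $\varepsilon$-separated subset. Choose a function $g$ for each of its elements. Round the real and imaginary parts of $g$ toward zero, to multiples of $\varepsilon/8$. The three conditions on $g$ are preserved, and by (II.3) the vectors remain more than $\varepsilon/2$ apart. All values now lie in a fixed set $\Lambda\ni0$ with $|\Lambda|\lesssim n^3/\varepsilon^2$.

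A *record* is a pair $(a,z)$ with $z\in\Lambda$. Give the records the reference measure $\mu\times(\text{counting measure})$, whose total mass is $|\Lambda|$. Let $P_g$ be the probability distribution on records whose density is

- $|z|^{4/3}$ if $z=g(a)\neq0$,
- $1-\mathbb E|g|^{4/3}$ if $z=0$,
- zero otherwise.

This density is at most $n^2$. To each record attach the vector $\xi=z|z|^{-4/3}a$, with $\xi=0$ when $z=0$. Under $P_g$,

$$\mathbb E\xi=v:=\mathbb E\,ga,\qquad\mathbb E\,\xi\xi^\dagger=\Sigma_g:=\mathbb E\,|g|^{2/3}aa^\dagger.$$

The function $\varphi=|g|^{2/3}$ has $\|\varphi\|_2\le1$ and $\mathbb E\varphi\le\sqrt p$. Also $f_{\Sigma_g}(a')=n\,\mathbb E\varphi+\langle F_{a'},\mathbb E\varphi F_a\rangle$. So by (II.2) and (II.3), every set $A$ with $\mu(A)\le2p$ satisfies

$$\|1_Af_{\Sigma_g}\|_2\le\sqrt2\,np+\kappa\le2(1+np).\tag{III.1}$$

A *fingerprint* consists of $\ell$ blocks of $s$ records each, with $\ell$ odd. It defines a function $\psi(a')$ as follows: average $a'^\dagger\xi$ within each block, and take the medians of the real and imaginary parts of these averages. This rule does not refer to $g$.

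Draw the records independently from $P_g$, and fix $a'$. By Chebyshev's inequality, a block average differs from $a'^\dagger v$ by more than $4(f_{\Sigma_g}(a')/s)^{1/2}$ with probability at most $1/16$. A majority of the blocks do so with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. Otherwise,

$$|\psi(a')-a'^\dagger v|^2\le32f_{\Sigma_g}(a')/s.\tag{III.2}$$

Call a fingerprint *good for $g$* if the set of $a'$ violating (III.2) has $\mu$-measure at most $2^{1-\ell}$. By Markov's inequality, this has probability at least $1/2$. Hence the good fingerprints have reference measure at least $\frac12n^{-2s\ell}$, out of a total of $|\Lambda|^{s\ell}$.

Suppose one fingerprint is good for both $g$ and $g'$. Let $w=v-v'$, and let $A$ be the set where $g$ or $g'$ is nonzero. Outside a set of measure $2^{2-\ell}$, we have $|a^\dagger w|^2\le64(f_{\Sigma_g}+f_{\Sigma_{g'}})/s$. Everywhere, we have $|a^\dagger w|\le4\sqrt n$. Hölder's inequality and (III.1) give

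$$|w|^2=\mathbb E\,(g-g')\,w^\dagger a\le2\|1_A\,a^\dagger w\|_4\le32\sqrt{\frac{1+np}{s}}+8\sqrt n\;2^{(2-\ell)/4}.$$

For suitable $s=O_\varepsilon(1+np)$ and $\ell=O_\varepsilon(\ln n)$, the right side is below $\varepsilon^2/4$. Distinct elements therefore have disjoint sets of good fingerprints. So there are at most $2(n^2|\Lambda|)^{s\ell}$ elements. $\square$

### B. Upper-bounding the entropy of matrices

**Lemma III.3.** *Let $Y\in\mathcal L$, let $A=\{|f_Y|>t\}$, and suppose $\mu(A)\le p$. For a unit vector $u$, put $g_u=\kappa^{-1}1_Af_Y\,a^\dagger u$. Then*

$$|Yu-\mathbb E\,g_ua|\le2t+2\sqrt p\,\|f_Y\|_2.$$

*Proof.* By (II.4),

$$Y-\kappa^{-1}\mathbb E\,1_Af_Yaa^\dagger=\kappa^{-1}\mathbb E\,1_{A^c}f_YF_a-\kappa^{-1}(\mathbb E\,1_Af_Y)I+\tfrac{\mathbb Ef_Y}nI.$$

The three terms have operator norm at most $\frac32t$, $\frac32\sqrt p\|f_Y\|_2$ and $\frac12(t+\sqrt p\|f_Y\|_2)$, respectively. Apply both sides to $u$. $\square$

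Put $\eta_r=1/(96r)$, and define

$$\mathcal K_r(p,t)=\{Y\in\mathcal L:\ \mathrm{rank}\,Y\le r,\ \|Y\|_F\le1,\ \mu(|f_Y|>t)\le p\}.$$

**Lemma III.4.** *Let $j\ge0$ be an integer, and suppose $2t\le2^{-j}\eta_{2r}$. Then $\mathcal K_r(p,t)$ can be partitioned into $\exp\big(O_r((j+1)(1+np)\ln^2n)\big)$ sets of Frobenius diameter at most $2^{-j}$.*

*Proof.* We first claim that $\mathcal K_r(p,\eta_r)$ can be partitioned into $\exp\big(O_r((1+np)\ln^2n)\big)$ sets of diameter at most $1/2$.

Write an element as $Y=\sum_{i\le r}\lambda_iu_iu_i^\dagger$ with orthonormal $u_i$, using fewer terms if $r>n$. With $v_i=Yu_i$, we have $Y=\sum_i\pm v_iv_i^\dagger/|v_i|$. The map $v\mapsto vv^\dagger/|v|$, taken to be $0$ at $0$, is 3-Lipschitz, as one sees by differentiating. Hence the signs, together with each $v_i$ up to error $1/(12r)$, determine $Y$ up to error $1/4$.

Recall that $\|f_Y\|_2\le\sqrt{r+2}$. There are two cases.

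- If $2\sqrt{p(r+2)}>1/(48r)$, then $p$ is bounded below in terms of $r$. A net of the unit ball of $\mathbb C^n$, of size $\exp(O_r(n))$, suffices.
- Otherwise, Lemma III.3 puts $v_i$ within $1/(24r)$ of $\mathbb E\,g_{u_i}a$. We have $|g_{u_i}|\le\frac32n^{3/2}$, and Hölder's inequality gives $\|g_{u_i}\|_{4/3}\le\frac32\|f_Y\|_2\|a^\dagger u_i\|_4\le3\sqrt{r+2}$. Thus $\mathbb E\,g_{u_i}a\in3\sqrt{r+2}\;Q_p$, and Lemma III.2 supplies a $1/(24r)$-net of this set.

This proves the claim.

Now let $S\subset\mathcal K_r(p,t)$ have diameter at most $\rho$, where $\rho\ge2^{-j}$, and let $Y_0\in S$. Then $(S-Y_0)/\rho\subset\mathcal K_{2r}(2p,\eta_{2r})$. So the claim splits $S$ into pieces of diameter at most $\rho/2$. Start with $\rho=2$ and do this $j+1$ times. $\square$

### C. Choosing a scale

We now prove Theorem III.1. Put $t_k=\frac1{10}(\eta_{2r}/4n)^k$ and

$$\mathcal Y_k=\{Y\in\mathcal K_r(2^{k+1}q,\,t_{k+1}):\ \mu(|f_Y|>t_k)\ge2^kq\}.$$

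Every $Y$ in the theorem lies in some $\mathcal Y_k$: take the first $k\ge0$ such that $\mu(|f_Y|>t_{k+1})\le2^{k+1}q$. Note that $\mathcal Y_k$ is empty unless $2^kq\le1$.

Let $j$ be the least integer with $2^{-j}\le t_k/n$. Then $2t_{k+1}\le2^{-j}\eta_{2r}$ and $j+1=O_r((k+1)\ln n)$. By Lemma III.4, $\mathcal Y_k$ splits into pieces of diameter at most $t_k/n$, and the logarithm of their number is

$$O_r\big((k+1)(1+2^kqn)\ln^3n\big)\le2^kqm/2.$$

For this inequality we use $k+1\le2^k$ on the first summand and $k+1\le\log_2(2/q)$ on the second, and take $c(r)$ large.

Fix a representative $Y'$ of each piece. Except with probability $e^{-2^kqm}$, some sample has $|f_{Y'}(a_i)|>t_k$. Every $Y$ in the same piece then has $f_Y(a_i)\ne0$, because $|f_Y-f_{Y'}|\le n\|Y-Y'\|_F\le t_k$. The total failure probability is at most $\sum_ke^{-2^kqm/2}\le2e^{-mq/2}$. $\square$

### D. Final result

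*Proof of Theorem I.1.* Let $x$ and $x'$ be the unit vectors of a $\beta$-non-spiky unitary and of any unitary not proportional to it. Let $Y\in\mathcal H$ be $xx^\dagger-x'x'^\dagger$, normalized so that $\|Y\|_F=1$. Its nonzero eigenvalues are $\pm1/\sqrt2$, and $x$ lies in its range. Hence $|Yx|>0.7$. Also $\|f_Y\|_2\le2$.

Put $p=\mu(|f_Y|>\frac1{10})$, and use Lemma III.3 with $t=\frac1{10}$ and $u=x$. Non-spikiness gives $\|g_x\|_{4/3}\le\frac32\sqrt\beta\,p^{1/4}\|f_Y\|_2$. With (II.3), we obtain

$$0.7\le6\sqrt\beta\,p^{1/4}+0.2+4\sqrt p\le0.2+10\sqrt\beta\,p^{1/4}.$$

Thus $p\ge20^{-4}\beta^{-2}$. Apply Theorem III.1 with $r=2$ and $q=20^{-4}\beta^{-2}$. $\square$

We also obtain the dependence on $\beta/\delta$ for noiseless identification with spherical designs. As in the recovery theorem of [1], call a Hermitian matrix $X$ $\beta$-non-spiky if $d\,|w^\dagger Xw|\le\beta$ for every unit vector $w$ of the design.

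**Theorem III.5.** *Fix $r$, and let $\nu=\beta/\delta\ge1$. For any spherical 2-design in $\mathbb C^d$, the following holds with probability at least $1-2e^{-m/(14\nu^2)}$, once $m\ge c'(r)(d\ln(2\nu)+\nu^2)\ln^3d$. Any two $\beta$-non-spiky matrices of rank at most $r$ with the same measurements are within Frobenius distance $\delta$.*

*If $\nu\ge2$ is an integer dividing $d$, there is a spherical 2-design for which this conclusion fails with probability at least $1-4m/\nu^2$.*

*Proof.* If the distance exceeds $\delta$, the normalized difference $Y$ has $|f_Y|\le2\nu$. By (II.4), $\frac23\le\frac1{100}+4\nu^2\mu(|f_Y|>\frac1{10})$. Apply Theorem III.1 with rank $2r$ and $q=1/(7\nu^2)$.

For the example, let $a$ have coordinates $\sqrt{T_j}\,\omega_j$, where the $\omega_j$ are independent uniform cube roots of unity. With probability $\frac{d-1}{(d+1)(\nu-1)}$, let $T$ equal $\nu$ on a uniformly random set of $d/\nu$ coordinates, and zero elsewhere. Otherwise let every $T_j=1$.

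Then $\mathbb ET_j^2=\frac{2d}{d+1}$. By symmetry and $\sum_jT_j=d$, we get $\mathbb ET_iT_j=\frac d{d+1}$ for $i\ne j$. The remaining entries of $\mathbb E(aa^\dagger)^{\otimes2}$ vanish, so this is a 2-design. The matrices $\delta e_1e_1^\dagger$ and $\delta e_2e_2^\dagger$ are $\beta$-non-spiky and $\sqrt2\,\delta$ apart. One sample separates them with probability at most $\frac2{\nu(\nu-1)}\le4/\nu^2$. $\square$

## IV. A Lower Bound Using Clifford Operations

We now prove Theorem I.2. Let $B=4^l$ be the largest power of 4 strictly below $\beta$. Then $1\le l<k$ and $B\ge\beta/4$.

### A. Constructing the design

Index the Pauli matrices $P_v$ by $v\in\mathbb F_2^{2k}$, with symplectic form $[\cdot,\cdot]$. For each symplectic map $g$, fix a Clifford operation $C_g$ with $C_gP_vC_g^\dagger=\pm P_{gv}$. We take $C=C_gP_w$, with $w$ uniform and independent of $g$.

This is a 2-design provided that, for every $v\ne0$, the vector $gv$ is uniform over the nonzero vectors. This is the Pauli mixing criterion of [12]. Indeed, twirling by $C$ then annihilates $P_v\otimes P_{v'}$ for $v\ne v'$, and sends $P_v\otimes P_v$, for $v\neq0$, to its average over nonzero $v$. The Haar twirl does the same.

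We will choose a law for $g$ that is invariant under conjugation. Define

$$\mathrm{Fix}(g)=\ker(g-I),\qquad\theta(g)=\sum_v(-1)^{[v,gv]}.$$

By Witt's theorem, the symplectic group is transitive on nonzero vectors. Moreover, the stabilizer of $v\neq0$ has three orbits on them: $\{v\}$, the other vectors orthogonal to $v$, and the vectors not orthogonal to $v$. So we only need $\Pr[gv=v]=\frac1{n-1}$ and $\Pr[[v,gv]=1]=\frac{n}{2(n-1)}$, where $n=d^2$. Equivalently, we need

$$\mathbb E\,|\mathrm{Fix}(g)|=2,\qquad\mathbb E\,\theta(g)=0.\tag{IV.1}$$

For $j=3,5$, the even-weight vectors of $\mathbb F_2^j$ form a symplectic space of dimension $j-1$ under the dot product. Let $S_j$ be the cyclic shift on this space. It fixes only $0$, and $[v,S_jv]$ is the parity of the number of cyclically adjacent pairs of ones in $v$. Thus $\theta(S_3)=1-3=-2$ and $\theta(S_5)=1-5+5-5=-4$.

Both $|\mathrm{Fix}|$ and $\theta$ are multiplicative under direct sums. Choose one of the following three maps, and conjugate it by a uniformly random symplectic map.

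| map | size of Fix | $\theta/(-2)^k$ | probability |
|---|---|---|---|
| $S_3^{\oplus k}$ | $1$ | $1$ | $\frac{B-2-(-2)^l}{2(B-1)}$ |
| $S_5\oplus S_3^{\oplus(k-2)}$ | $1$ | $-1$ | $\frac{B-2+(-2)^l}{2(B-1)}$ |
| $I_{2l}\oplus S_3^{\oplus(k-l)}$ | $B$ | $(-2)^l$ | $\frac1{B-1}$ |

The probabilities are nonnegative because $4^l-2\ge2^l$. They sum to 1 and satisfy (IV.1).

### B. Measuring a Pauli matrix

For $v\in\mathrm{Fix}(g)$, write $C_gP_vC_g^\dagger=\chi(v)P_v$. Conjugation is multiplicative, so $\chi$ is a character of $\mathrm{Fix}(g)$. The identity $|\mathrm{tr}T|^2=\frac1d\sum_v\mathrm{tr}(P_vTP_vT^\dagger)$ gives

$$|\mathrm{tr}(C^\dagger P_u)|^2=\sum_{v\in\mathrm{Fix}(g)}\chi(v)(-1)^{[u+w,v]}.$$

For the first two types of $g$, this equals 1 for every $u$. For the third type, it equals $B$ on a uniformly random coset of $\mathrm{Fix}(g)^\perp$, and zero elsewhere. We say that the elements of this coset are *hit*. In particular, every Pauli matrix is $B$-non-spiky, and all Pauli matrices that are never hit have identical data.

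### C. Final result

A sample of the third type hits a given $u$ with probability $1/B$. It hits two given distinct elements with probability $\frac1B\cdot\frac{n/B-1}{n-1}\le B^{-2}$.

Condition on the number $J$ of such samples. The events "$u$ is never hit" then have nonpositive pairwise correlations. So the number of Pauli matrices that are never hit has variance at most its mean, which is

$$n(1-1/B)^J\ge d^2e^{-J/(B-1)}.$$

If $J\le(B-1)\ln d$, the mean is at least $d$. By Chebyshev's inequality, the count is then at least $d/2$ except with probability $4/d$.

Since $B-1\ge3\beta/16$, the hypothesis of (a) gives $\mathbb EJ=m/(B-1)\le\frac12(B-1)\ln d$. By the Chernoff bound, $J>(B-1)\ln d$ has probability at most $d^{-(B-1)/6}\le d^{-1/2}$. As $4/d+d^{-1/2}\le3/\sqrt d$, this proves (a).

Since $B<\beta$, all unitaries near $I$ are $\beta$-non-spiky. Modulo phase they form a manifold of dimension $d^2-1$. By invariance of domain, it has no continuous injection into $\mathbb R^m$ when $m<d^2-1$. This proves (b). $\square$

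## V. A 2-Design on Which PhaseLift Fails

We now prove Theorem I.3. The design will make almost all measurements of $U=I$ look like measurements of the completely depolarizing channel. The few exceptions can be explained by a positive semidefinite correction.

Throughout, $n=d^2$, $L=\ln n$ and $x=\mathrm{vec}(I)/\sqrt d$. Let $h=\beta/K$ and $c_3=\gamma/K$, where the numerical constants $K\ge8$ and $\gamma\le\frac12$ will be fixed at the end. No implicit constant depends on them. With $\sigma=\sqrt m/n$, the hypotheses give

$$1\le h\le\sqrt n/L^3,\qquad n\le m\le\gamma hn,\qquad\sigma^2\le h/n\le n^{-1/2}L^{-3}.\tag{V.1}$$

### A. Constructing the design

Let $b=h$ with probability $1/(1+h^2)$, and $b=-1/h$ otherwise. We call these outcomes *heavy* and *light*. Then $\mathbb Eb=0$ and $\mathbb Eb^2=1$. Let $\alpha=\sqrt{1+b}$, and let $\zeta=\pm\sqrt2$ have an independent uniform sign.

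Let $D$ be diagonal with eigenvalues $e^{\pm i\phi_+}$ and $e^{\pm i\phi_-}$, each of multiplicity $d/4$, where

$$\cos\phi_\pm=\frac\alpha d\pm\Big(\frac12+\frac\zeta{2d}-\frac{\alpha^2}{d^2}\Big)^{1/2}.$$

This is well defined for large $d$, and gives $\mathrm{tr}D=\alpha$ and $\mathrm{tr}D^2=\zeta$. We take $C=VDV^\dagger$ with $V$ Haar-random. We will make the support finite in Section V-E.

The mean of $C^{\otimes2}\otimes(C^\dagger)^{\otimes2}$ commutes with the fourth tensor power of every unitary. By Schur–Weyl duality, it is determined by its traces against the permutation operators. Up to powers of $d$ and complex conjugation, the nonconstant traces are

$$\mathbb E|\mathrm{tr}C|^2=1,\quad\mathbb E|\mathrm{tr}C|^4=2,\quad\mathbb E|\mathrm{tr}C^2|^2=2,\quad\mathbb E\,(\mathrm{tr}C)^2\,\overline{\mathrm{tr}C^2}=0.$$

These are the Haar values, so we have a 2-design. The signal $I$ is $(1+h)$-non-spiky, and $1+h\le\beta$. We note that $b=b(a)=\langle F_a,X\rangle$, where $X=xx^\dagger-I/n\in\mathcal H$.

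### B. Basic estimates

Write $a=\alpha x+\tilde a$, with $\tilde a\perp x$. Given $D$, the vector $\tilde a$ has mean zero. For any unit vector $u$, the function $V\mapsto u^\dagger a$ is $2\sqrt d$-Lipschitz. By (A1), $u^\dagger\tilde a$ is therefore subgaussian with a numerical constant, given $D$.

Put $G(a,a')=\langle F_a,F_{a'}\rangle=|a^\dagger a'|^2-n$. For $a'$ in the design, we have $a'^\dagger a=\alpha\alpha'+a'^\dagger\tilde a$ and $\alpha\alpha'\le1+h\le\sqrt n$. Hence, conditionally on $a'$ and $D$,

$$\|G(a,a')\|_p\lesssim pn\qquad(p\ge1).\tag{V.2}$$

Write $F_i=F_{a_i}$ and $N=n^2-n$. The Gram matrix of the $F_i$ is $G=N(I+\Delta)$, where $\Delta$ has zero diagonal. Define

$$e_i=\sum_j\Delta_{ij}^2,\qquad\tau=\gamma\sqrt{n/m},\qquad z_i=b(a_i)+\tau.$$

Let $s$ be the number of heavy samples. We claim that the following bounds hold in expectation:

$$s\lesssim\frac m{h^2},\qquad|z|\lesssim\sqrt m,\qquad\Big\|\sum_iF_i\Big\|\lesssim\sqrt{mn},\qquad\Big\|\sum_{i\ \rm heavy}a_ia_i^\dagger\Big\|\lesssim n,\tag{V.3}$$

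$$\max_ie_i\lesssim L^2\sigma^2,\qquad\|\Delta\|\lesssim L^{3/2}\sigma.\tag{V.4}$$

The first two are immediate. For the third, (A2) bounds the compression of $\sum F_i$ to $x^\perp$, and $\mathbb E|\sum F_ix|^2\le mn$. For the fourth, condition on which samples are heavy, and use $aa^\dagger\preceq2\alpha^2xx^\dagger+2\tilde a\tilde a^\dagger$. Then (A2) gives the bound $O(sh+n)$, and $h\,\mathbb Es\le m/h\le n$.

For (V.4), the bound (V.2) gives $\mathbb E\max_{i,j}\Delta_{ij}^2\le m^{2/L}\|\Delta_{12}\|_{2L}^2\lesssim L^2/n^2$, which controls $\max e_i$. The bound on $\|\Delta\|$ follows from (A3), applied to the isotropic vectors $F_i/\sqrt\kappa\in\mathcal H$.

### C. Upper-bounding the interaction terms

We will invert $G$ by a Neumann series, as is done in work on ellipsoid fitting [13]. Two terms of the series need special care:

$$W_1=\frac1N\sum_{i\ne j}F_i\Delta_{ij}z_j,\qquad W_2=\frac1N\sum_{i,j,k\ \rm distinct}F_i\Delta_{ij}\Delta_{jk}z_k.$$

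**Lemma V.1.** $\mathbb E\|W_1\|+\mathbb E\|W_2\|\lesssim L^{-3/2}/n$.

*Proof.* For a partition $I_1,I_2,I_3$ of the samples, set $M_0=X$ and $\rho_0=b+\tau$. For $k\geq1$, define

$$M_{k}=\frac1N\sum_{i\in I_{k}}\rho_{k-1}(a_i)F_i,\qquad\rho_{k}(a)=\langle F_a,M_{k}\rangle.$$

Averaging over a uniformly random partition turns $M_2$ into $W_1/9$ and $M_3$ into $W_2/27$. So it suffices to bound $\mathbb E\|M_2\|$ and $\mathbb E\|M_3\|$ for a fixed partition. Norms of $\rho_k$ will be taken over the samples and an independent $a$.

*Matrix bounds.* Condition on the blocks $I_1,\dots,I_k$. By (II.1), $\mathbb E_a\rho_kF_a=\kappa M_k$. We have $\|F_a\|\le n$ and $F_a^2\preceq naa^\dagger+I$. By Hölder's inequality and (II.2), $\|\mathbb E_a\rho_k^2F_a^2\|\lesssim n(\mathbb E_a\rho_k^4)^{1/2}$.

Apply (A5), and bound the maximum over samples by the $L$-th moment, using $m^{1/L}\le e^2$. After averaging over the earlier blocks,

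$$\mathbb E\|M_{k+1}\|\lesssim\sigma^2\,\mathbb E\|M_k\|+\sigma\sqrt{\frac Ln}\,\|\rho_k\|_4+\frac Ln\|\rho_k\|_L.\tag{V.5}$$

*Scalar bounds.* We have $\|\rho_0\|_2\lesssim1$, $\|\rho_0\|_4\lesssim\sqrt h$ and $|\rho_0|\le2h$.

Given $a$, the variable $\rho_1(a)=\frac1N\sum_{j\in I_1}G(a,a_j)\rho_0(a_j)$ has mean $\kappa|I_1|b(a)/N$. By (V.2) and (A4) with $p=2L$, its deviation from this mean has $2L$-norm

$$\lesssim\frac L{n^2}\big(\sqrt m\,n+Lnh\big)\lesssim L\sigma.$$

Since $\sigma^2h\le L^{-6}$ by (V.1), we get

$$\|\rho_1\|_4\lesssim\sigma^2\sqrt h+L\sigma\lesssim L\sigma,\qquad\|\rho_1\|_{2L}\lesssim\sigma^2h+L\sigma\lesssim L^{-6}.$$

Given $a$ and the block $I_1$, the variable $\rho_2(a)=\frac1N\sum_{j\in I_2}G(a,a_j)\rho_1(a_j)$ has mean $\kappa|I_2|\rho_1(a)/N$. By (A4), Hölder's inequality and (V.2),

$$\|\rho_2\|_L\lesssim\sigma^2\|\rho_1\|_L+\frac{L\sqrt m}{n^2}\|G(a,a')\|_{2L}\|\rho_1\|_{2L}\lesssim\sigma.$$

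*Combining the bounds.* We apply (V.5) three times, using (V.1):

$$\mathbb E\|M_1\|\lesssim\frac{Lh}n,$$

$$\mathbb E\|M_2\|\lesssim\frac{Lh^2}{n^2}+\frac{L^{3/2}\sigma^2}{\sqrt n}+\frac{L^{-5}}n\lesssim\frac{L^{-3/2}}n,$$

$$\mathbb E\|M_3\|\lesssim\frac{\sigma^2}n+\frac{\sqrt L\,\sigma^2}{\sqrt n}+\frac{L\sigma}n\lesssim\frac{L^{-3/2}}n.\qquad\square$$

### D. A feasible point with smaller trace

By Markov's inequality, with probability at least $0.95$, the bounds (V.3), (V.4) and Lemma V.1 all hold for the actual sample, with larger numerical constants. We work on this event. For large $d$, it implies $\|\Delta\|\le\frac12$ and $\max e_i\le1$. Define

$$Z=\frac{1-\tau}nI+\sum_i(G^{-1}z)_iF_i.$$

Then $Z\in\mathcal L$, which is the partial-trace constraint of (I.2). Also $\mathrm{tr}Z=1-\tau$, and $f_Z(a_i)=1-\tau+z_i=y_i$. It remains to check positivity and (I.3).

Expanding $(I+\Delta)^{-1}=I-\Delta+\Delta^2-\Delta^3(I+\Delta)^{-1}$, we get

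$$Z=\frac{1-\tau}nI+W_0-W_1+W_2-W_3,\qquad W_0=\frac1N\sum_i(1+e_i)z_iF_i.$$

Here $W_3=\sum v_iF_i$ with $v=N^{-1}\Delta^3(I+\Delta)^{-1}z$. It satisfies

$$\|W_3\|_F\le\|G\|^{1/2}|v|\lesssim\|\Delta\|^3|z|/n\lesssim L^{9/2}\sigma^4\le L^{-3/2}/n.$$

The main part of $W_0$ is

$$H=\frac hN\sum_{i\ \rm heavy}(1+e_i)a_ia_i^\dagger\succeq0,\qquad\|H\|\lesssim h/n.$$

The rest is

$$W_0-H=-\frac hN\sum_{i\ \rm heavy}(1+e_i)I-\frac1{hN}\sum_{i\ \rm light}(1+e_i)F_i+\frac\tau N\sum_iF_i+\frac\tau N\sum_ie_iF_i.$$

For any real coefficients $u_i$, we have $\|\sum u_iF_i\|\le\max|u_i|\,(\|\sum a_ia_i^\dagger\|+m)\lesssim m\max|u_i|$. Using this and (V.3), the first two terms have norm $\lesssim m/(hn^2)\le\gamma/n$. The third has norm $\lesssim\tau\sqrt{mn}/n^2=\gamma/n$. The fourth has norm $\lesssim L^2\sigma^4\le L^{-4}/n$. Altogether,

$$Z=\frac{1-\tau}nI+H+R,\qquad\|R\|\lesssim\frac{\gamma+L^{-3/2}}n.$$

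Choose $\gamma$ small and $d$ large, so that $\|R\|\le1/(4n)$. Since $\tau\le\frac12$, we get $Z\succ0$. Moreover $n\|Z\|\lesssim h$, so we can choose $K$ such that $n\|Z\|<Kh=\beta$. Then $Z$ also satisfies (I.3).

### E. Final result

Let $Z_{\rm opt}$ be any solution of (I.2), with or without (I.3), and put $Y=Z_{\rm opt}-xx^\dagger$. Comparison with $Z$ gives $\mathrm{tr}Y\le-\tau$. Since $f_Y(a_i)=0$ for all $i$,

$$m\tau\le-m\,\mathrm{tr}Y=\Big\langle\sum_iF_i,\,Y\Big\rangle\lesssim\sqrt{mn}\,\|Y\|_*.$$

Hence $\|Y\|_*\gtrsim\gamma$. The matrix $Y$ has negative trace and at most one negative eigenvalue, so $\|Y\|_*\le2\|Y\|_F$. Thus $\|Y\|_F\ge\delta_0$ for a numerical constant $\delta_0>0$.

It remains to make the design finite. The last argument needs only that $G$ is invertible, that $Z\succ0$, that $n\|Z\|<\beta$, and that $\|\sum F_i\|$ is strictly below a fixed multiple of $\sqrt{mn}$. These conditions define an open set of tuples $(C_1,\dots,C_m)$, of probability at least $0.95$.

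Now draw $V$ from a finitely supported unitary $t$-design, which exists for every $t$ by Carathéodory's theorem. For $t\ge4$, the law of $C=VDV^\dagger$ is still a 2-design, with the same values of $\mathrm{tr}\,C$. As $t\to\infty$, it converges weakly to the original law. So for large $t$, the open set has probability at least $0.9$ for each of the finitely many admissible $m$. (We make no claim about the size of this design.) This proves Theorem I.3. $\square$

## Appendix: Probabilistic Inequalities

**(A1)** [14] Let $V\in U(d)$ be Haar-random, and let $f$ be real and $\lambda$-Lipschitz in the Frobenius norm. Then $\Pr[|f-\mathbb Ef|\ge t]\le2\exp(-cdt^2/\lambda^2)$, for a numerical constant $c>0$.

**(A2)** [15, Theorem 5.39 and Remark 5.40] Let $v_1,\dots,v_k\in\mathbb C^n$ be i.i.d., and suppose that $u^\dagger v_1$ is subgaussian with a numerical constant for every unit vector $u$. Then $\mathbb E\|\sum_i(v_iv_i^\dagger-\mathbb Ev_iv_i^\dagger)\|\lesssim\sqrt{kn}+n$. The complex case follows by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

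**(A3)** [15, Theorem 5.62] Let $A_1,\dots,A_m\in\mathbb R^M$ be independent and isotropic, with $|A_i|^2=M\ge m$. Let $I+\Delta$ be their Gram matrix divided by $M$. Then $\mathbb E\|\Delta\|\lesssim\big(\ln m\cdot\mathbb E\max_i\sum_j\Delta_{ij}^2\big)^{1/2}$.

**(A4)** (Rosenthal's inequality [16].) For at most $m$ i.i.d. real random variables $\xi_j$ and $p\ge2$,

$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|_p\lesssim p\big(\sqrt m\,\|\xi_1\|_2+m^{1/p}\|\xi_1\|_p\big).$$

**(A5)** [17] For independent, centered, Hermitian $n\times n$ matrices $S_i$, with $n\geq2$,

$$\mathbb E\Big\|\sum_iS_i\Big\|\lesssim\sqrt{\ln n}\,\Big\|\sum_i\mathbb ES_i^2\Big\|^{1/2}+\ln n\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$
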